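# The prize collecting traveling salesman problem over many days: an unbounded integrality gap in the Euclidean plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting traveling salesman problem a customer is either visited or charged a penalty. We consider the version with $T$ days, in which the penalty depends on the day of the visit. This version contains the uncapacitated inventory routing problem. For one day, the linear programming relaxation is within a constant factor of the optimum in every metric. We show that for $T$ days the ratio can be $\Omega(\sqrt{\log\log T/\log\log\log T})$, even when the customers lie in the Euclidean plane and each only has to be visited within one interval of days. The bound also holds for the stronger relaxation that uses the convex hull of tours on each day, for unweighted grid graphs, and for linear holding costs. It is a bound on these relaxations, not a hardness result.

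*Key words:* Linear programming, prize collecting, inventory routing, integrality gap, Euclidean traveling salesman problem.

## 1. Introduction

Let $V$ be a set of customers in a metric space with a depot, and let $c_e$ be the length of edge $e$. Several customers may share a location. On each of the days $1,\dots,T$ a salesman makes one tour from the depot, possibly the trivial one. Serving customer $i$ on day $t$ requires a visit on that day and incurs a penalty $\pi_{it}\in[0,\infty]$. Never serving $i$ incurs a penalty $\pi_{i0}$. Let $Z^*$ be the least possible sum of tour lengths and penalties.

For $T=1$ and $\pi_{i1}=0$ this is the problem of Balas (1989) without its reward constraint. Bienstock, Goemans, Simchi-Levi and Williamson (1993) rounded its linear programming (LP) relaxation with a loss of a factor $2.5$. The factor was later reduced to $2$ by Goemans and Williamson (1995), to $1.599$ by Blauth, Klein and Nägele (2023), and to slightly below $3/2$ by Alimi (2026).

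In distribution problems, the penalty for skipping a customer often stands for the cost of a visit on some other day. It is therefore natural to ask whether the relaxation remains accurate once the other days are part of the model. One copy of its cut constraints for each day gives the following LP. Here $\delta(S)$ is the set of edges leaving $S$, and variables with an infinite coefficient are fixed at zero.

**Problem $P_1$:**

$$
\begin{aligned}
Z_1=\text{minimize}\quad&\sum_{t=1}^T\sum_e c_ex_{et}+\sum_{i\in V}\sum_{t=0}^T\pi_{it}y_{it}\\
\text{subject to}\quad&\sum_{e\in\delta(S)}x_{et}\ge 2y_{it}\qquad\forall\, i\in S\subseteq V,\ t\ge1,\\
&\sum_{t=0}^Ty_{it}=1\quad\forall\, i\in V,\qquad x,y\ge0 .
\end{aligned}
$$

A stronger relaxation asks for a convex combination of tours $H$ on each day.

**Problem $P_2$:**

$$
\begin{aligned}
Z_2=\text{minimize}\quad&\sum_{t=1}^T\sum_H c(H)z_{Ht}+\sum_{i\in V}\sum_{t=0}^T\pi_{it}y_{it}\\
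\text{subject to}\quad&\sum_{H\ni i}z_{Ht}\ge y_{it},\qquad \sum_Hz_{Ht}=1\qquad\forall\, i\in V,\ t\ge1,\\
&\sum_{t=0}^Ty_{it}=1\quad\forall\, i\in V,\qquad y,z\ge0 .
\end{aligned}
$$

Then $Z_1\le Z_2\le Z^*$. In a *window instance* every customer $i$ has an interval of days $W_i$, with $\pi_{it}=0$ for $t\in W_i$ and all other penalties infinite.

When the penalties are holding costs for early delivery, the model is the uncapacitated inventory routing problem. Constant approximation factors are known for tree metrics (Cheung, Elmachtoub, Levi and Shmoys, 2016) and for periodic policies (Fukunaga, Nikzad and Ravi, 2014). Nagarajan and Shi (2016) reduced the rounding of the LP to window instances. Bosman and Olver (2020) rounded window instances with a loss of $O(\log\log T)$ in any metric, which Levi, Perakis and Zhang (2026) report as the best bound known. We know of no published example with an unbounded gap. One would least expect such an example in the plane, where the traveling salesman problem has an approximation scheme (Arora, 1998, Mitchell, 1999).

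We construct window instances in the Euclidean plane with

$$
Z^*/Z_2=\Omega\Big(\sqrt{\log\log T/\log\log\log T}\Big).
$$

Thus no heuristic stays within a constant factor of either relaxation on Euclidean instances. Nor can a constant factor be certified by setting prices for the customers and solving a prize collecting problem exactly on each day. Two questions remain open. Our bound is roughly the square root of the upper bound, and it does not exclude a constant factor algorithm in the plane that uses some other lower bound.

The construction starts from a point set that is much cheaper to cover by lines fractionally than integrally. We place small copies of it at many scales, and give the copies at finer scales longer windows. A single system of straight segments then serves all scales in the fractional solution. An integral solution can save at one scale by bending, or by running vertically from copy to copy. We show that a short solution can do either of these at only a few scales. At a typical scale it must cover the copies by lines.

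## 2. Preliminaries

The following upper bound is quoted only for comparison.

**Theorem 2.1** (Bosman and Olver, 2020). *For window instances in any metric, $Z^*\le O(\log\log T)\,Z_2$.* □

Write $[M]=\{1,\dots,M\}$. Let $X=[M]\times[2M^2]$, and let $\mathcal A$ be the set of the $M^3$ lines $y=mx+b$ with $m\in[M]$ and $b\in[M^2]$. The next lemma is proved in the Appendix.

**Lemma 2.2.** *Let $q$ be a sufficiently large integer and let $M=q^{9q(q-1)}$. There are nonempty sets $\Lambda\subseteq\mathcal A$ and $P\subseteq X$ such that*

(a) *every point of $P$ lies on $q$ lines of $\Lambda$, and*

(b) *every family of nonvertical lines that covers $P$ has at least $|\Lambda|/8$ members.*

By point-line duality this is a lower bound for $\varepsilon$-nets with respect to lines. Such bounds are due to Alon (2012), Balogh and Solymosi (2018), and Balogh and Samotij (2020). We follow the random construction of the last two papers, and the order of $\log M$ is that of Balogh and Samotij. We include a proof because we need bounded integer coordinates, and because the lines in (b) need not belong to $\Lambda$.

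We also use the fact that a short curve is nearly straight at most scales. This idea is familiar from Jones (1990) and from the coarse differentiation of Eskin, Fisher and Whyte (2012).

Fix an integer $N\ge2$. Consider finitely many polygonal curves, each of integer length, with total length $\Gamma$. Cut each curve into consecutive pieces of length $N^{-r}$, called *$r$-arcs*. An $r$-arc is *flat* if it lies within distance $2N^{-r-2}$ of some line.

**Lemma 2.3.** *Let $b_r$ be the total length of the $r$-arcs that are not flat. Then $\sum_{r\ge1}b_r\le2N^4\Gamma$.*

**Proof.** Let $\Gamma_r$ be the sum, over all $r$-arcs, of the distance between their ends. Then $\Gamma_r\le\Gamma_{r+1}\le\Gamma$.

Take an $r$-arc whose ends are at distance $d$, and put $h=N^{-r}$. The ends of its $(r+2)$-arcs form an inscribed polygon, of length $d+e\le h$, say. The vertices of this polygon lie in an ellipse whose foci are the ends of the arc and whose minor semiaxis is

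$$\tfrac12\sqrt{(d+e)^2-d^2}\le\sqrt{he}.$$

Every point of the arc is within $h/N^2$ of a vertex. Hence the arc is flat if $e\le h/N^4$. The values $e$ of all $r$-arcs add up to $\Gamma_{r+2}-\Gamma_r$, so $b_r\le N^4(\Gamma_{r+2}-\Gamma_r)$. Summing over $r$ proves the lemma. □

## 3. Analysis of a Euclidean instance

Take $q,M,\Lambda$ and $P$ from Lemma 2.2, and set

$$
B=M^5,\qquad N=M^8,\qquad L=2N^4B,\qquad\sigma=\frac1{N-1}.
$$

The depot is at the origin.

*Days and windows.* The days are the pairs $(j,\ell)$ with $0\le j<N^L$ and $\ell\in\Lambda$. Thus $T=N^L|\Lambda|$. Write $j=\sum_{s=1}^Ld_sN^{L-s}$ in base $N$, and order the days lexicographically by $(d_L,\dots,d_1,\ell)$. For a *level* $r\in[L]$ and $0\le k<N^{L-r}$, define

$$
W(r,k)=\{(j,\ell)\mid j\equiv k\pmod{N^{L-r}}\}.
$$

This condition fixes the digits $d_L,\dots,d_{r+1}$. So $W(r,k)$ is an interval, any two such intervals are nested or disjoint, and those of one level partition the days.

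*Customers.* Fix a level $r$ and put $h=N^{-r}$. Call $u\in\{0,\dots,N^r-1\}$ a *column* of level $r$ if its last $\min\{r,B\}$ digits in base $N$ all lie in $[15M^2,N-15M^2]$. Since $30M^2B/N\le\frac12$, there are at least $N^r/2$ columns.

For every $k$, every column $u$ and every $v\in\{0,\dots,MN^r-2\}$, create a *cluster*. For each $(\xi,\eta)\in P$ the cluster has one customer, with window $W(r,k)$, at the point

$$
x=(u+\sigma\xi)h,\qquad y=\frac1M\Big((v+\sigma\eta)h+\frac{k}{N^L}\Big).\tag{3.1}
$$

All customers lie in the unit square, and there are at most $2LM^4N^{2L}\le T^3$ of them. The number of clusters of level $r$ is at least

$$
N^{L-r}\cdot\frac{N^r}2\cdot\frac{MN^r}2=\frac{MN^L}{4h}.\tag{3.2}
$$

**Lemma 3.1.** $Z_2\le8MT/q$.

**Proof.** Consider a day $t=(j,\ell)$, where $\ell$ is the line $y=mx+b$. Take the segment $\{0\}\times[-1,1]$, together with all segments

$$
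My=mx+a,\quad0\le x\le1,\qquad\text{where }|a|\le M\text{ and }a\equiv\sigma b+j/N^L\pmod1 .
$$

They form a tree through the depot of length at most $2+\sqrt2(2M+1)\le4M$. Doubling and shortcutting gives a tour $H_t$ of length at most $8M$ through all customers on the tree. Give $H_t$ weight $1/q$, and give the trivial tour the remaining weight.

Now take the customer (3.1) and a line $\ell\in\Lambda$ through $(\xi,\eta)$, so that $\eta=m\xi+b$. Then $|My-mx|\le M$, and

$$
My-mx-\sigma b=\big(v-mu-\sigma b(N^r-1)\big)h+k/N^L .
$$

The number $\sigma(N^r-1)$ is an integer. So the right-hand side is congruent modulo $1$ to $j/N^L$ for some $j\equiv k\pmod{N^{L-r}}$. The customer is therefore on the tour of day $(j,\ell)$, and this day belongs to its window.

By Lemma 2.2(a) there are $q$ such days. Setting $y_{it}=1/q$ on these days completes a feasible solution of Problem $P_2$. □

**Lemma 3.2.** $Z^*\ge MT/200$.

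**Proof.** Regard the tours of an optimal solution as polygonal curves, and extend each by less than one unit so that its length is an integer. The total length $\Gamma$ is at most $Z^*+T$. Since $M$ is large, it suffices to prove $\Gamma\ge MT/128$. We may assume that $\Gamma\le MT$.

Fix a level $r$ and put $h=N^{-r}$. An $r$-arc *serves* a customer of level $r$ if it contains the customer and its day lies in the customer's window. It serves a cluster if it serves one of its customers. Every customer of level $r$ is served by some $r$-arc.

All clusters served by one arc have the same window. Clusters with the same window are spaced $h$ apart horizontally and $h/M$ apart vertically. Each has width at most $2Mh/N$ and height at most $4Mh/N$. Hence an arc serves clusters in at most two columns, and at most $2(M+2)\le3M$ clusters in all.

*Flat arcs serve collinear sets.* Three noncollinear customers of one cluster span a triangle of area at least $\sigma^2h^2/(2M)$ and diameter at most $3\sigma Mh$. The smallest altitude of this triangle is at least $\sigma h/(3M^2)$, which exceeds $4h/N^2$. So the customers that a flat arc serves in any one cluster are collinear.

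*Steep arcs.* Call a flat $r$-arc *steep* if it serves two customers in the same column that either

(i) belong to one cluster and have the same abscissa, or

(ii) belong to different clusters.

Let $(\nu_1,\nu_2)$ be a unit normal of a line that witnesses flatness. The difference $(\Delta x,\Delta y)$ of any two points of the arc satisfies

$$
|\nu_1\Delta x+\nu_2\Delta y|\le4h/N^2.\tag{3.3}
$$

For the two customers in case (i) we have $\Delta x=0$ and $|\Delta y|\ge h/(NM)$. In case (ii) we have $|\Delta x|\le2Mh/N$ and $|\Delta y|\ge h/(2M)$. In both cases (3.3) gives $|\nu_2|\le5M^2/N$, and so $|\nu_1|\ge\frac12$.

Any two points of the arc have $|\Delta y|\le h$. Applying (3.3) again gives $|\Delta x|\le12M^2h/N$. Consequently every point of a steep $r$-arc has its abscissa in the set

$$
R_r=\{x\mid\ |xN^r-u|\le14M^2/N\ \text{ for some column }u\text{ of level }r\}.
$$

We claim that $R_r\cap R_{r-s}=\emptyset$ whenever $1\le s\le B$ and $s<r$. Let $x\in R_r$, with corresponding column $u$, and let $d$ be the $s$th digit of $u$ from the right. Then $xN^{r-s}$ is congruent modulo $1$ to a number in $[(d-1)/N,(d+1)/N]$. By the definition of a column, its distance from the integers is at least $(15M^2-1)/N>14M^2/N$. This proves the claim.

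Each $x$ therefore belongs to at most $L/B$ of the sets $R_r$. If $g_r$ denotes the total length of the steep $r$-arcs, integration along the curves gives

$$
\sum_{r=1}^Lg_r\le\Gamma L/B.\tag{3.4}
$$

*A typical level.* Lemma 2.3 gives $\sum_rb_r\le2N^4\Gamma=\Gamma L/B$. Together with (3.4), this shows that some level $r$ has $b_r+g_r\le2\Gamma/B$. Fix this level, and call an $r$-arc *regular* if it is flat and not steep.

Since $\Gamma\le MT\le M^4N^L$, the number of clusters served by irregular arcs is at most

$$
3M\cdot\frac{2\Gamma}{Bh}\le\frac{6N^L}{h}\le\frac{MN^L}{8h}.
$$

By (3.2), at least $MN^L/(8h)$ clusters are served by regular arcs only.

Within one cluster, a regular arc serves a subset of a nonvertical line. The affine map (3.1) from $P$ to the cluster preserves the vertical direction. By Lemma 2.2(b), each of these clusters is therefore served by at least $|\Lambda|/8$ regular arcs.

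On the other hand, a regular arc serves at most one cluster per column, and so at most two clusters. There are $\Gamma/h$ arcs. Hence

$$
\frac{2\Gamma}{h}\ge\frac{MN^L}{8h}\cdot\frac{|\Lambda|}8=\frac{MT}{64h},
$$

that is, $\Gamma\ge MT/128$. □

**Theorem 3.3.** *There is a constant $\kappa>0$ such that, for every sufficiently large $T$, some window instance in the Euclidean plane with $T$ days satisfies*

$$
\frac{Z^*}{Z_1}\ge\frac{Z^*}{Z_2}\ge\kappa\sqrt{\frac{\log\log T}{\log\log\log T}}.
$$

*The instance has at most $T^3$ customers, and any two of its windows are nested or disjoint.*

**Proof.** By Lemmas 3.1 and 3.2, the instance built from $q$ has $Z^*/Z_2\ge q/1600$. Since $L=2M^{37}$, it has at most $\exp(M^{38})$ days.

Given $T$, take the largest $q$ for which $\exp(M^{38})\le T$, and append days that belong to no window until there are $T$ days. The maximality of $q$ gives $\log\log T=O(q^2\log q)$. Also $q\le\log\log T$, so that $\log q\le\log\log\log T$. The bound follows. □

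## 4. Extensions

*Prices.* A common way to separate the days is to choose a price $\lambda_i$ for each customer and use the lower bound

$$
Z(\lambda)=\sum_{i\in V}\min\{\lambda_i,\pi_{i0}\}+\sum_{t=1}^T\min_H\Big\{c(H)-\sum_{i\in H}(\lambda_i-\pi_{it})^+\Big\}.
$$

Up to an additive constant, each inner minimum is a prize collecting traveling salesman problem.

**Corollary 4.1.** *For the instances of Theorem 3.3, $Z(\lambda)\le O\big(\sqrt{\log\log\log T/\log\log T}\big)Z^*$ for every $\lambda$.*

**Proof.** Let $(y,z)$ be optimal for Problem $P_2$. The minimum for day $t$ is at most $\sum_Hc(H)z_{Ht}-\sum_i(\lambda_i-\pi_{it})y_{it}$. Also $\min\{\lambda_i,\pi_{i0}\}\le\lambda_i(1-y_{i0})+\pi_{i0}y_{i0}$. Adding these inequalities gives $Z(\lambda)\le Z_2$. □

*Trees, norms and grids.* Replacing tours by Steiner trees, or the Euclidean norm by any other fixed norm on the plane, changes $Z^*$ and $Z_2$ by constant factors. So Theorem 3.3 holds in these settings as well.

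Moving every customer to the nearest point of a square grid of mesh $T^{-4}$ changes the length of any solution by $O(1)$. This is negligible in Lemmas 3.1 and 3.2. With the rectilinear norm, we obtain the same bound for shortest path distances in an unweighted grid graph, and in particular for planar graphs.

*Linear holding costs.* In the classical inventory model, customer $i$ has a due date $D_i$ and a holding rate $\theta_i$. Then $\pi_{it}=\theta_i(D_i-t)$ for $1\le t\le D_i$, and all other penalties are infinite.

**Corollary 4.2.** *There are Euclidean instances with linear holding costs and $T$ days for which $Z^*/Z_2=\Omega\big(\sqrt{\log\log T/\log\log\log T}\big)$.*

**Proof.** Start from the instance built from $q$, with $T_0=N^L|\Lambda|$ days, and let $G=T_0^8$. Number the lines of $\Lambda$ from $1$ to $|\Lambda|$. In a longer calendar, place day $(j,\ell)$ at date $\ell+\sum_sd_sG^s$. This preserves the order of the days. Tours are allowed on all dates.

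A customer of level $r$ is due on the last date of its window and has holding rate $G^{-r-1/2}$. A window of level $r$ now spans at most $2NG^r$ dates. So the solution of Lemma 3.1 pays at most $2NT_0^3/\sqrt G\le1$ in holding costs.

The last dates of different windows of level $r$ are at least $G^{r+1}$ apart. Serving a customer no later than the end of the preceding window of its level thus costs at least $\sqrt G\ge MT_0$. If a solution never does this, postpone each of its tours to the first original day on or after its date, and concatenate tours that fall on the same day. The result is feasible for the window instance.

Hence the bound of Lemma 3.2 still holds, and the ratio is $\Omega(q)$. The calendar has at most $G^{L+1}\le\exp(M^{76})$ dates, and we conclude as in Theorem 3.3. □

## Appendix: A proof of Lemma 2.2

We take a random subset of $\mathcal A$ and show that all its large subsets contain $q$ concurrent lines. For this we need a container lemma. The procedure in the proof below is that of Campos and Samotij (2024). A *$p$-sample* of a set contains each element independently with probability $p$.

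**Lemma A.** *Let $\mathcal I$ be a family of subsets of a finite set $\mathcal A$ that is closed under taking subsets. Let $0<p\le\frac12$ and $0<\delta<1$. For every $I\in\mathcal I$ there are sets $S\subseteq I$ and $C\supseteq I\setminus S$ such that*

(1) *$|S|\le2p|\mathcal A|/\delta$, and $C$ is determined by $S$;*

(2) *a $p$-sample of $C$ can be turned into a member of $\mathcal I$ by deleting at most $\delta p|C|$ elements in expectation.*

**Proof.** Fix an order on $\mathcal A$, and start with $S=\emptyset$ and $C=\mathcal A$. At each stage let $R$ be a $p$-sample of $C$, and let $E$ be the event $S\cup R\in\mathcal I$. While some $v\in C$ has $\Pr(v\in R\mid E)<(1-\delta)p$, remove the first such $v$ from $C$, and add it to $S$ if $v\in I$.

The final $S$ records all answers to the question whether $v\in I$, so it determines the final $C$. To bound $|S|$, consider

$$f=\Pr(E)\,(1-p)^{|\mathcal A|-|S|-|C|}.$$

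Adding $v$ to $S$ multiplies $f$ by $\Pr(v\in R\mid E)/p<1-\delta$. Discarding $v$ multiplies $f$ by $\Pr(v\notin R\mid E)\le1$. Initially $f\le1$. Since $R=\emptyset$ implies $E$, we always have $f\ge(1-p)^{|\mathcal A|}\ge e^{-2p|\mathcal A|}$. This proves (1).

At termination, let $R'$ have the distribution of $R$ given $E$. Then $R'\in\mathcal I$, and the expected size of $R'$ is at least $(1-\delta)p|C|$. Reveal $R'$ one element at a time. Since $E$ is a decreasing event, each element is present with conditional probability at most $p$. So $R$ and $R'$ can be coupled with $R'\subseteq R$, which proves (2). □

Each line of $\mathcal A$ contains $M$ points of $X$, and each point lies on at most $M$ lines of $\mathcal A$. Call a subset of $\mathcal A$ *independent* if no point of $X$ lies on $q$ of its lines. Put $K=q^{9q}$, so that $M=K^{q-1}$, and let

$$
\alpha=\frac1{32},\qquad\delta=\frac{\alpha^2}{64q^2},\qquad p_0=\frac{q^3}{KM}.
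$$

Apply Lemma A to the independent sets, with parameters $p_0$ and $\delta$. Call the resulting sets $C$ *containers*.

**Lemma B.** *For large $q$, every container has fewer than $\alpha M^3$ lines.*

**Proof.** Suppose that $|C|\ge\alpha M^3$. Call a point of $X$ *heavy* if it lies on at least $a=\lceil\alpha M/4\rceil$ lines of $C$. There are at least $\alpha M^4$ incidences between $C$ and $X$. The points that are not heavy account for at most $\alpha M^4/2$ of them. So at least $\alpha M^3/2$ points are heavy. Assign to each heavy point $a$ lines of $C$ through it.

Let $R$ be a $p_0$-sample of $C$. A heavy point has exactly $q$ assigned lines in $R$ with probability

$$
\varphi=\binom aq p_0^q(1-p_0)^{a-q}\ge\frac12\Big(\frac{ap_0}q\Big)^q\ge\frac{(\alpha q^2/4)^q}{2KM}.
$$

For large $q$ this is at least $\psi=\alpha p_0/(8q^2)$. Whenever a heavy point $w$ has exactly $q$ assigned lines in $R$, *mark* it independently with probability $\psi/\varphi$, and let $Q_w$ be the set of these lines. Each heavy point is marked with probability $\psi$.

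Condition on $w$ being marked and on $Q_w$. Suppose that $\ell\in Q_w$ is also assigned to a point $w'\ne w$. No other line through $w'$ contains $w$, so $w'$ is marked with conditional probability $\psi q/(ap_0)$. There are at most $qM$ such points $w'$. Hence $Q_w$ meets the set of another marked point with probability at most

$$\frac{q^2M\psi}{ap_0}\le\frac12 .$$

The expected number of marked points whose set meets no other is therefore at least $\alpha M^3\psi/4=2\delta p_0M^3$. To make $R$ independent, one must delete a line from each of these disjoint sets. This contradicts Lemma A(2). □

**Proof of Lemma 2.2.** Let $\rho=q^9/K$, so that $M\rho^q=1$. Let $\Lambda_0$ be a $(\rho/M)$-sample of $\mathcal A$. Its expected size is $n=\rho M^2$. We claim that each of the following holds with probability tending to one as $q\to\infty$.

1. $0.9n\le|\Lambda_0|\le2n$.
2. Every independent subset of $\Lambda_0$ has at most $3\alpha n$ lines.
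3. At most $\alpha n$ sets of $q+1$ lines of $\Lambda_0$ have a common point in $X$.
4. Every nonvertical line $\ell$ contains at most $q^3$ points of $X$ that lie on $q$ or more lines of $\Lambda_0\setminus\{\ell\}$.

Property 1 follows from Chernoff's bound.

For property 2, the sets $S$ of Lemma A have size at most $2p_0M^3/\delta=O(n/q^4)$. Since $\log M=O(q^2\log q)$, there are $\exp(o(n))$ containers. By Lemma B and Chernoff's bound, a given container has more than $2\alpha n$ lines in $\Lambda_0$ with probability at most $\exp(-\alpha n/3)$. A union bound, together with $|S|\le\alpha n$, proves the property.

For property 3, the expected number of such sets is at most $2M^3\rho^{q+1}/(q+1)!=2n/(q+1)!$, and Markov's inequality applies.

For property 4, the line $\ell$ contains at most $M$ points of $X$. Each lies on $q$ or more lines of $\Lambda_0\setminus\{\ell\}$ with probability at most $\rho^q=1/M$. These events are independent, because two of the points share no line but $\ell$. So $q^3$ of them occur with probability at most $1/(q^3)!$. At most $4M^6=\exp(O(q^2\log q))$ lines contain two points of $X$, and a union bound proves the property.

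Fix a set $\Lambda_0$ with all four properties. Delete one line from each set counted in property 3, and call the remainder $\Lambda$. No point of $X$ lies on more than $q$ lines of $\Lambda$. Let $P$ consist of the points of $X$ that lie on exactly $q$. Then (a) holds.

Suppose that a family $F$ of at most $n/4$ nonvertical lines covers $P$. Let $D=\Lambda\setminus F$, so that $|D|\ge n/2$. A point of $X$ on $q$ lines of $D$ belongs to $P$ and lies on no other line of $\Lambda$. It must therefore be covered by $F\setminus\Lambda$. By property 4 there are at most $q^3n/4$ such points.

Take a $\frac12$-sample of $D$, and delete one line through every point of $X$ that still lies on $q$ lines. The result is independent, and its expected size is at least

$$
\frac n4-2^{-q}\,\frac{q^3n}4\ge\frac n8>3\alpha n .
$$

This contradicts property 2. Hence $P$ is nonempty, and every cover of $P$ by nonvertical lines has more than $n/4\ge|\Lambda|/8$ members. □

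## References

[1] M. Alimi, "Prize-collecting TSP below 3/2," arXiv:2612.37730 (2026).

[2] N. Alon, "A non-linear lower bound for planar epsilon-nets," *Discrete & Computational Geometry* 47 (2012) 235–244.

[3] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM* 45 (1998) 753–782.

[4] E. Balas, "The prize collecting traveling salesman problem," *Networks* 19 (1989) 621–636.

[5] J. Balogh and W. Samotij, "An efficient container lemma," *Discrete Analysis* (2020).

[6] J. Balogh and J. Solymosi, "On the number of points in general position in the plane," *Discrete Analysis* (2018).

[7] D. Bienstock, M.X. Goemans, D. Simchi-Levi and D. Williamson, "A note on the prize collecting traveling salesman problem," *Mathematical Programming* 59 (1993) 413–420.

[8] J. Blauth, N. Klein and M. Nägele, "A better-than-1.6-approximation for prize-collecting TSP," arXiv:2308.06254 (2023).

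[9] T. Bosman and N. Olver, "Improved approximation algorithms for inventory problems," in: *Integer Programming and Combinatorial Optimization* (2020); arXiv:1912.00101.

[10] M. Campos and W. Samotij, "Towards an optimal hypergraph container lemma," preprint (2024).

[11] M. Cheung, A.N. Elmachtoub, R. Levi and D.B. Shmoys, "The submodular joint replenishment problem," *Mathematical Programming* 158 (2016) 207–233.

[12] A. Eskin, D. Fisher and K. Whyte, "Coarse differentiation of quasi-isometries I," *Annals of Mathematics* 176 (2012) 221–260.

[13] T. Fukunaga, A. Nikzad and R. Ravi, "Deliver or hold: Approximation algorithms for the periodic inventory routing problem," in: *Proceedings of APPROX/RANDOM* (2014).

[14] M.X. Goemans and D.P. Williamson, "A general approximation technique for constrained forest problems," *SIAM Journal on Computing* 24 (1995) 296–317.

[15] P.W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae* 102 (1990) 1–15.

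[16] R. Levi, G. Perakis and E. Zhang, "Approximation algorithms for inventory problems with decomposable submodular ordering costs," arXiv:2607.21858 (2026).

[17] J.S.B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions," *SIAM Journal on Computing* 28 (1999) 1298–1309.

[18] V. Nagarajan and C. Shi, "Approximation algorithms for inventory problems with submodular or routing costs," *Mathematical Programming* 160 (2016) 225–244.
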